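# A Structural Lemma in 3-Dimensional Packing, and the Pseudo-Polynomial Approximability of Strip Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that any packing of boxes into a strip can be rearranged, at the price of a factor $2+\varepsilon$ in height, into a packing of *all* the boxes into logarithmically many simple containers. This gives an algorithm for 3-dimensional strip packing without rotations with absolute approximation guarantee $2+\varepsilon$. Its running time is pseudo-polynomial: it is polynomial in the input length and in the integer side lengths of the base. No such algorithm has a guarantee below 2 unless P = NP, and the best previously published guarantee is 6. In polynomial time we obtain $3+\varepsilon$ in general, and $2+\varepsilon$ if the base is a square and rotations about the vertical axis are allowed, or if the depths of the boxes are bounded away from that of the base.

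## 1 Introduction

A knapsack algorithm may leave out a few items, whereas an algorithm for bin or strip packing must place every one. When the optimum is large compared with the items, the omitted ones cost little. This is one reason why asymptotic guarantees are better understood than absolute ones. In two dimensions, the structural lemma of Bansal, Caprara, Jansen, Prädel and Sviridenko [1] made it possible to pack almost all the area that fits into one bin, and it led to the best possible absolute guarantee 2 for 2-Dim Bin Packing [11,15]. In this paper we prove a 3-dimensional structural lemma that loses no item, and use it to determine the pseudo-polynomial approximability of 3-Dim Strip Packing.

There are two main difficulties. First, a flat item can have two long sides, and linear grouping rounds only one. Second, a tall, thin item can be almost as long as the base. Two such items in perpendicular directions obstruct each other, so that even a leftover set of negligible volume may need two further copies of the optimal height.

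We use two copies in all. The items that come close to two adjacent walls go into the first copy. There the flat items form guillotine patterns, which can be rounded. The remaining items go into the second copy, where they leave a free margin. This margin takes the tall leftovers, each at a distance from the wall that the original packing certifies to be safe.

**Basic notions:** We are given $n$ items. Item $i$ is a box with *width* $w_i$, *depth* $d_i$ and *height* $h_i$ along the $x$-, $y$- and $z$-axes. In 3-Dim Strip Packing the items must be placed in $[0,1]^2\times[0,\infty)$, with disjoint interiors and without rotations, so as to minimize the height. An algorithm has *(absolute) guarantee* $\rho$ if its height never exceeds $\rho$ times the optimum.

We let $U$ be a common denominator of the widths and depths. For an integer instance with a $W\times D$ base one can take $U=WD$. *Pseudo-polynomial* means polynomial in the input length and in $U$; heights are written in binary. A *constant* depends only on the accuracy $\varepsilon$.

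The *$x$-range* of a placed box runs from its *$x$-start* to its *$x$-end*, and similarly for the other axes. Disjointness and overlap always refer to interiors. The *walls* are the four vertical faces of the strip.

A *slot* is a box reserved for one named item that fits into it. A *container* is a box together with a set of *admitted* items, a *size* for each of them, and a *capacity*. We require that a set of admitted items can be packed into the box in polynomial time whenever it respects the capacity after one item is deleted. A *plan* is a set of disjoint slots and containers. It is *feasible* if the items without a slot can be fractionally assigned to containers that admit them, within the capacities.

**State-of-the-art:** The study of 3-Dim Strip Packing goes back to Li and Cheng [20]. Its asymptotic guarantee was brought down to about 1.69 in [2] and to $3/2+\varepsilon$ in [13]. These bounds include an additive multiple of the largest height. Absolute guarantees were given in [20,6], and the best published one is 6, due to Kar, Khan and Rau [17]. We know of no better bound in pseudo-polynomial time. The lower bound 2 follows from the strong NP-completeness of packing squares into a square [19].

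For 2-Dim Strip Packing, guarantee $5/3+\varepsilon$ is achievable in polynomial time [10]. The pseudo-polynomial case was settled by a $(5/4+\varepsilon)$-approximation [16] and a matching lower bound [12].

**Our results:** The main technical statement is the following.

**Lemma 1 (Structural lemma).** *Let $\varepsilon\le 1/64$ be a fixed power of two. Given the items, one can list in pseudo-polynomial time a collection of plans, each with $O(1+\log U)$ slots and containers inside $[0,1]^2\times[0,2+40\varepsilon]$, with the following property. If the items fit into height $1-2\varepsilon$, then one of the plans is feasible.*

**Theorem 1.** *For every fixed $\varepsilon>0$, 3-Dim Strip Packing without rotations has a pseudo-polynomial-time algorithm with guarantee $2+\varepsilon$. Unless P = NP, it has no pseudo-polynomial-time algorithm with guarantee below 2.*

**Theorem 2.** *For every fixed $\varepsilon>0$, 3-Dim Strip Packing has a polynomial-time algorithm with guarantee*

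- *(i) $3+\varepsilon$, without rotations;*
- *(ii) $2+\varepsilon$, without rotations, if $d_i\le 1-\gamma$ for all $i$, where $\gamma\in(0,1/2]$ is fixed;*
- *(iii) $2+\varepsilon$, if the base is a square and the items may be rotated by 90 degrees, either about the vertical axis only or about all axes.*

*In cases (ii) and (iii) no guarantee below 2 is possible in polynomial time unless P = NP.*

For arbitrary binary input without rotations, we leave the polynomial-time threshold open between 2 and 3. The exponents of our running times depend very badly on $\varepsilon$.

Several ingredients come from earlier work. Lemma 3 below is modelled on the lemma of [1], although its proof is independent. We use linear grouping [8,18], the description of a packing by separation relations [7], and the assignment of items to guessed containers [9]. Creating slack by moving boundary items elsewhere appears in [14], and recursive rounding of guillotine patterns in [3]. Long items near the boundary are also a central difficulty in [9].

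Section 2 derives all the results from two lemmas, which are proved in Sections 3 and 4.

**Filling containers:** We use next-fit decreasing height (NFDH) and the rounding theorem of Shmoys and Tardos [21]. The latter turns a fractional assignment into an integral one, in polynomial time, in which every container respects its capacity after one item is deleted. Hence a feasible plan yields a packing of all items.

**Observation 1.** *The following packings can be found in polynomial time.*

- *(i) Rectangles of width at most $b$, height at most $h$ and total area $a$ fit into a rectangle $b\times(2a/b+h)$.*
- *(ii) In dimension at most 3, boxes with all sides at most $\beta\le 1/8$ and total volume at most $1-4\beta$ fit into the unit cube.*
- *(iii) Items of height at most $h$ and total volume $v$ fit into the strip with height $4v+4h$.*

*Proof.* Part (i) is the NFDH bound of [5]. In the plane, NFDH packs any set of area at most $1-2\beta$ with sides at most $\beta$ into the unit square [5]. For (ii) in dimension 3, sort the boxes by decreasing height and cut the list into maximal groups of base area at most $1-2\beta$. All groups but the last have base area at least $1-3\beta$. Their layers have total height at most $\beta+(1-4\beta)/(1-3\beta)\le 1$.

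For (iii), stack the items whose width and depth both exceed $1/2$. Sort those of width at most $1/2$ by decreasing height, and cut the list into maximal groups of base area at most $1/2$. Each group fits into one layer by Steinberg's theorem [22]. The height of a group is at most twice the volume of the two preceding groups together. So these items need four times their volume plus $2h$. Treat the remaining items symmetrically. ∎

Two kinds of containers will be used repeatedly.

- A *$\beta$-container* has a nonempty set of *flexible* directions. It admits the items that fit into it and are, in each flexible direction, at most $\beta$ times as long as the container. The size of an item is the product of its sides in these directions. The capacity is $1-5\beta$ times the same product for the container. This is a container by Observation 1(ii).
- A *stack with unit $\sigma$* has thickness $(\ell+1)\sigma$ in one horizontal direction. It admits the items that fit into it and have thickness at most $\sigma$ in that direction. The size of an item is its thickness, and the capacity is $\ell\sigma$.

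## 2 A $(2+\varepsilon)$-Approximation for 3-Dim Strip Packing

*Proof of Theorem 1, given Lemma 1.* The optimum lies between $\max_i h_i$ and $n\max_i h_i$. By trying $O(1+\log n)$ scalings of the heights, we may assume that it lies in $[1-3\varepsilon,1-2\varepsilon]$. Test each listed plan by linear programming and round a feasible one. The ratio is at most $(2+40\varepsilon)/(1-3\varepsilon)$, and we rescale $\varepsilon$.

For the lower bound, take an instance of packing squares into a square [19] and give every square height 2. If the squares fit, the optimum is 2. In any packing of height below 4 all items cross one horizontal plane, so the squares fit. ∎

**Size classification:** Fix a packing of height at most $1-2\varepsilon$. We may assume that its horizontal coordinates are multiples of $1/U$. We choose three pairs of thresholds, all powers of two. Each pair consists of consecutive terms of a rapidly decreasing sequence of constants, and exists by averaging. There are constantly many outcomes, and the algorithm tries them all.

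1. Choose $\alpha'<\alpha\le\varepsilon$ so that the items with height in $(\alpha',\alpha]$ have volume at most $\varepsilon$. Items higher than $\alpha$ are *tall*, and items of height at most $\alpha'$ are *flat*.

   Put $K:=1/(\varepsilon\alpha)$ and divide the unit cube into $K$ horizontal *zones* of height $1/K$. Stretching the packing vertically by $1+2\varepsilon$ gives each tall item at least $2/K$ of spare height. We may therefore round the tall heights up to multiples of $1/K$, and assume that the packing lies in the unit cube with every tall item spanning whole zones.

2. Choose $\delta\le\varepsilon$ and $\lambda:=\delta/(256K)$ so that the flat items whose $x$-start or $y$-start lies in $(\lambda,\delta]$ have volume at most $2\varepsilon$. Put $\tau:=\lambda/(128K^2)$.

3. Choose $\mu<\theta\le\tau$, and call an item *medium* if its width or depth lies in $(\mu,\theta]$. We require that the tall medium items have total base area at most $\tau$, and the flat ones total volume at most $\tau$. A horizontal side is *long* if it exceeds $\theta$, and *short* if it is at most $\mu$.

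The dependence of $\mu$ on $K,\delta,\theta$, and of $\alpha'$ on $\alpha$, is dictated by Lemma 3. For $\alpha'$ we take the smallest value required by any outcome of choices 2 and 3.

An item lies *in the rim* if it lies entirely within distance $\lambda$ of one wall. An *$x$-sheet* is a tall item with $w_i\le\lambda$ and $d_i>1-\delta/2$. Its *thickness* is $w_i$ and its *gap* is $1-d_i$. We define *$y$-sheets* symmetrically.

The *bulk* consists of the tall and flat items that are neither medium nor in the rim, except that a flat item must also satisfy

$$\text{its $x$-end and $y$-end exceed } 2\delta,\text{ and neither start lies in }(\lambda,\delta].\tag{1}$$

The *mass* of a bulk item is the product of its short horizontal sides, multiplied by its height if it is flat. It is at least the base area of a tall item, and at least the volume of a flat item.

**The two layers:** The *first layer* is the unit cube, and the *second layer* is a copy on top of it. The *core* is the part of the second layer over $[\delta/4,1-\delta/4]^2$. Below, $V=O(U)$ is a sufficiently large power of two.

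**Lemma 2 (Rim).** *There is a set $\mathcal O$ of boxes in the first layer, called obstacles, whose number is bounded in terms of $K$ and $\delta$. They span whole zones, have horizontal coordinates that are multiples of $1/(UV)$, and avoid all items not in the rim.*

*Given any set $\mathcal B$ of boxes in the first layer that avoid $\mathcal O$, one can list in pseudo-polynomial time, without knowing the packing, sets of $O(1+\log U)$ slots and stacks. One of these sets is disjoint, avoids $\mathcal B$, and lies within distance $\lambda$ of the walls in the two layers. It accommodates, fractionally, all sheets in the rim together with any fractions of other sheets of thickness at most $\tau$ each and $3\tau$ in total.*

**Lemma 3 (Bulk).** *Let $\mathcal O$ be as in Lemma 2 or empty, and let $\mu$ and $\alpha'$ be small enough in terms of $K,\delta,\theta$. Then there are constantly many disjoint slots and $\beta$-containers, for a constant $\beta$, each lying either in the core or in the first layer outside $\mathcal O$, with the following properties.*

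- *Every tall bulk item with two long sides has a slot.*
- *The other bulk items can be fractionally assigned to the containers, except for a part of total mass at most $\tau$.*
- *Horizontal coordinates are multiples of $1/(UV)$. Vertical coordinates and flexible sides are multiples of a positive constant.*

*Proof of Lemma 1.* We add three containers to those of the two lemmas.

The *lid* is the box over the second layer with unit base and height $40\varepsilon$. It admits all items of height at most $\varepsilon$, with volume as size, and has capacity $8\varepsilon$. It is a container by Observation 1(iii).

The *$x$-slab* is the part of the second layer over $[\delta/8,\delta/4]\times[\delta/4,1-\delta/4]$. It admits the items with $w_i\le\lambda$, $d_i\le1-\delta/2$ and $h_i\le1$, with base area as size, and has capacity $6K\lambda$. It is a container by Observation 1(i), as $4\cdot7K\lambda+\lambda\le\delta/8$. The *$y$-slab* is symmetric.

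It remains to assign what the two lemmas leave out.

- The remaining items that are not tall have volume at most $\varepsilon+2\varepsilon+4\delta+2\lambda+2\tau\le8\varepsilon$. They go to the lid.
- A remaining tall item lies in the rim, is medium, or is left over by Lemma 3. In each case it has a horizontal side at most $\lambda$. Those that are not sheets have base area at most $4K\lambda+2\tau$, and they go to the slabs.
- The remaining sheets are not in the rim and have thickness at most $\theta\le\tau$ each. Their total thickness is at most $2\tau$ for the medium ones and $\tau$ for the others. Lemma 2 takes them.

To list the plans, enumerate the constantly many slots and containers of Lemma 3. For each choice, run Lemma 2 with $\mathcal B$ the set of those in the first layer. Discard the results that are not plans. ∎

**Polynomial time:** *Proof of Theorem 2.* Apply Lemma 3 with no obstacles. Each horizontal side of a slot or container that is not flexible can be reduced to the corresponding side of some item, which leaves $O(n)$ choices. Given all the sides, we find positions by trying a separating direction and order for every pair, and pushing the boxes towards the origin of their layer or core. This takes polynomial time.

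Instead of Lemma 2, use two stacks with unit $\lambda$ and height 1. One has base $[0,\delta/8]\times[0,1]$ and takes the unassigned $x$-sheets. The other is symmetric and takes the unassigned $y$-sheets. Each load is at most $4K\lambda+3\tau\le\delta/8-\lambda$. Either stack, on its own, fits into the second layer beside the core and the slabs.

For (i), put the other stack into a third layer. For (ii), take $\varepsilon\le\gamma$, so that there are no $x$-sheets. For (iii), apply the analysis to the orientations of an optimal packing, and turn the $y$-sheets into the stack of the $x$-sheets. Here a container admits an item if it does so in some allowed orientation, and we use the smallest resulting size. The initial scaling uses the smallest feasible height of each item.

The lower bound of Theorem 1 applies unchanged to (iii), since items of height 2 cannot lie on their side. For (ii), halve all depths and add an item with sides $1\times\frac12\times2$. ∎

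## 3 Containers for the Rim

In this section we prove Lemma 2. The slots and stacks that we construct are called *pieces*.

**Reach and scale:** Attach each sheet to the nearer of the two walls parallel to it. Its *reach* $r_i$ is the distance from that wall to its far face, or $\lambda$ if this is smaller. Its *scale* is the power of two $g$ with $g<r_i\le2g$. Since $1/(2U)\le g\le\lambda/2$, there are $O(1+\log U)$ scales.

A *family* consists of the sheets with the same orientation and height. The two *offsets* of a sheet or piece are the distances from its ends to the two walls perpendicular to it. The offsets of a sheet add up to its gap.

Any two $x$-sheets overlap in $y$, so those that meet a common zone have disjoint $x$-ranges. Thus the $x$-sheets within distance $t$ of a wall have total thickness at most $Kt$, and all $x$-sheets have total thickness at most $K$. The same holds for $y$-sheets.

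**Observation 2.** *Let an $x$-sheet $i$ and a $y$-sheet $j$ overlap in $z$. Then the offset of $i$ at the wall of $j$ is at least $r_j$, or the offset of $j$ at the wall of $i$ is at least $r_i$.*

*Proof.* Measure $x$ from the wall of $i$. The sheet $i$ starts before $1/2$, and $j$ ends after $1/2$. If $j$ starts before $r_i$, the two therefore overlap in $x$. If both conditions fail, they overlap in all three directions. ∎

**Reserves in the second layer:** For each wall and scale $g$, divide the band at distance $[g/4,g/2]$ from the wall into $K^2$ equal parts. Allot a different part to each possible $z$-range $J$ of a tall item.

Suppose that some sheet has this wall, scale $g$ and $z$-range $J$. Then we create a stack in the allotted part, called a *reserve*, with $z$-range $J+1$. Its unit and its capacity are both $g/(8K^2)$. Its *sponsors* are the sheets with this wall, $z$-range $J$ and reach above $g$. At each end, its offset is half the smallest offset of a sponsor.

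A reserve is long enough for every sheet whose gap is at least half the gap of some sponsor. We call the reserve with the wall, scale and $z$-range of a sheet *the reserve of that sheet*.

Put $\eta:=1/(256K^3)$. A sheet $i$ is *dominated* if its family contains a sheet $j$ with $r_j\ge r_i/\eta$ whose gap is at most twice that of $i$. In this case we assign $i$ to the reserve of such a $j$. A reserve of scale $g$ receives in this way only sheets within distance $2\eta g$ of one of two walls. They are admitted, and their total thickness is at most $4K\eta g$.

**Pieces in the first layer:** Fix a sequence of powers of two $\sigma_0=\eta>\sigma_1>\cdots$ that decreases sufficiently fast in terms of $K$. For a given wall and scale $g$, consider the undominated sheets in the rim with this wall and scale. Their total thickness is at most $2Kg$. So there is $t<2K/\eta$ such that those of thickness in $(\sigma_{t+1}g,\sigma_tg]$ total at most $\eta g$. Send these to their reserves. Call the thicker ones *heavy* and the thinner ones *light*.

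Each heavy sheet gets a slot with its original $z$-range and its original distances from the wall.

To pack the light sheets, divide $[g,2g]$ into closed cells of width $cg$, where $c:=\eta\sigma_t/(32K)$. At most $6K/\sigma_t$ faces of heavy sheets of this wall, of any scale, lie in $[g,2g]$. A cell is *good* if it is not the first and no such face lies in it or in the preceding cell. The other cells have total width at most $\eta g$.

At each distance from the wall, the $z$-ranges of the light sheets present form one of at most $2^{K^2}$ *patterns*. Put $\sigma:=\sigma_{t+1}g$. For a good cell, measure the total width occupied by each pattern and round it down to a multiple of $\sigma$. Lay out these widths consecutively in the *preceding* cell. For each $z$-range in each pattern, create a stack with unit $\sigma$ and the rounded width of the pattern, if this is positive.

These stacks avoid the heavy slots. Indeed, a heavy sheet that meets the preceding cell also spans the good cell, so its zones occur in no pattern.

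Assign to each stack the corresponding slices of light sheets, up to its capacity. At most $2\sigma$ is left over per stack, including the omitted stacks. There are at most $K2^{K^2}/c$ of them, so this totals at most $\eta g$ if $\sigma_{t+1}$ is small enough. The slices in the other cells total at most $K\eta g$, and so do the slices at distance below $g$. Send all these leftovers to the reserves of their sheets.

The load of a reserve is now at most $8K\eta g=g/(32K^2)$. A sheet not in the rim has scale $\lambda/2$. Its reserve has unit at least $\tau$ and unused capacity at least $3\tau$, as Lemma 2 requires.

We have yet to give the pieces in the first layer their lengths. Consider such a piece whose far face is at distance $q$ from its wall. Its *sponsors* are the sheets in the rim with the same wall, the same $z$-range and reach at least $q$. Its range along the wall is the union of the ranges of its sponsors. Every sheet assigned to the piece is a sponsor, because slices were moved to the preceding cell. So the piece is long enough.

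Each offset of a piece is attained by a sponsor, or is half that of a sponsor in the case of a reserve. The far face of a reserve is at no more than half the reach of any sponsor. Observation 2 therefore gives, in both layers:

$$\begin{gathered}\text{if two perpendicular pieces overlap in $z$, then the far face of one}\\ \text{is no farther from its wall than the offset of the other at that wall.}\end{gathered}\tag{2}$$

In particular, all pieces are disjoint.

**The obstacles:** The *shadow* of a piece in the first layer is its extension up to its wall. An item not in the rim avoids every shadow. Otherwise it would start before the far face of the piece, end beyond distance $\lambda$, and overlap some sponsor along the wall and in $z$. It would then meet that sponsor.

Suppose that a piece has a sponsor of gap at most $\lambda$. Every item not in the rim overlaps this sponsor in the direction along the wall, so the shadow can be extended to the full length of the wall. For each wall and $z$-range, the deepest extended shadow contains all the others. This gives at most $4K^2$ obstacles.

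Every other piece has, as a sponsor, an undominated sheet of its own scale with gap above $\lambda$. Among undominated sheets of one family, an increase in reach by a factor $1/\eta$ more than doubles the gap. Hence those with gap above $\lambda$ occupy $O(\log(1/\lambda)\log(1/\eta))$ scales per family. Each scale has boundedly many pieces, and we take their shadows as the remaining obstacles. All horizontal coordinates used are multiples of $1/U$ or of some $\sigma_{t+1}g$, hence of $1/(UV)$.

**Listing the pieces:** We first show that each scale has constantly many candidates for its heavy sheets. Let $S_i$ be the total thickness of the sheets in the family of $i$ whose gap is at most that of $i$. This number can be computed from the input.

Let $i$ be undominated of scale $g$. All the sheets counted in $S_i$ have reach below $2g/\eta$. If $2g/\eta\le\lambda$, then $S_i\le4Kg/\eta$, and otherwise $S_i\le K$. In both cases $S_i\le Cg$ with $C:=4K/(\eta\lambda)$. A heavy sheet also has thickness at least $\sigma_*g$, where $\sigma_*:=\sigma_{2K/\eta}$. At most $C/\sigma_*$ sheets of a family satisfy both inequalities, as one sees by considering the one with the largest gap.

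For each layer and wall, list the pieces by increasing far face. Record for each piece its $z$-range, and either its thickness and unit or the name of its heavy sheet. Each scale contributes one of constantly many sublists. So there are $U^{O(1)}$ possibilities, up to a constant factor, and each list has length $p=O(1+\log U)$.

For each end of a piece, also record the number of pieces of its layer at the perpendicular wall whose far face is at most its offset. These form a prefix of that wall's list. Among the pieces with the same layer, wall and $z$-range, sponsor sets shrink along the list, so the recorded numbers are nondecreasing. Constantly many nondecreasing sequences, with lengths and values at most $p$, can be chosen in $2^{O(p)}$ ways.

We reconstruct pieces from this record as follows.

1. Process each list in order. Place each piece as close to its wall as the earlier pieces that overlap it in $z$ allow.
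2. Extend each piece from the middle of its wall in both directions, as far as possible without meeting $\mathcal B$. At each end, do not pass the far face of any piece in the recorded prefix that overlaps it in $z$.

For the correct record, no far face moves away from its wall. Thus the pieces of the first layer, with their former ranges along the wall, stay in their shadows and avoid $\mathcal B$. No piece becomes shorter, so the assignment remains valid. By (2), of any two perpendicular pieces that overlap in $z$, one belongs to the recorded prefix of the other. The reconstructed pieces are therefore disjoint. This proves Lemma 2. ∎

## 4 Containers for the Bulk

In this section we prove Lemma 3. A bulk item with two long horizontal sides is *large* if it is tall, and a *plate* if it is flat.

Since only a fractional assignment is required, we may cut an item so as to divide a short side, and we may cut flat items horizontally. We call the parts *fragments*; mass is additive over them. Put $\Lambda:=K/\theta^2$. The mass of a fragment is at most $\Lambda$ times its volume, so the total mass is at most $\Lambda$.

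Let $\beta$ be a small power of two. Each step below loses mass $O(\beta\Lambda)$, with an absolute implied constant. We choose $\beta$ so that the total loss is at most $\tau$. The constants $\xi,1/N,1/M,\nu$ are then chosen in this order, as sufficiently small powers of two.

An item is *inner* if its $x$-start and $y$-start both exceed $\delta$, and *outer* otherwise. Inner items will go to the core and outer items to the first layer. By (1), an outer flat item has a range containing $[\lambda,2\delta]$ in at least one horizontal direction. A plate whose $y$-range contains $[\lambda,2\delta]$ is a *front plate*.

Cut all flat items at the zone boundaries and at every height where an item starts or ends. This divides each zone into finitely many *levels*.

**Grouping:** Consider the items with exactly one long horizontal side. Treat separately inner and outer items, the two directions, each tall height, and the flat items. In each case, sort by the long side and cut the list into $1/\beta$ groups of equal mass. Shorten each fragment to the smallest length in its group, keeping its start fixed.

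The space found for a group will be used for the original items of the preceding group. The last groups are lost, and they have mass at most $\beta\Lambda$. The outer flat fragments that are long in $x$ still have $x$-end above $2\delta-\lambda$, and likewise for $y$.

The *type* of a fragment with a short horizontal side records whether it is inner or outer, its tall height or its flatness, its short directions, and its group if it has one. There are constantly many types.

**Clearing tight positions:** This step concerns outer fragments. We describe it for $x$, and carry it out symmetrically for $y$.

Let $\Gamma$ consist of:

- the numbers $0$, $\delta$ and $1$;
- the $x$-coordinates of the obstacles and large items;
- for each zone, the endpoints of the components of the union of the $x$-ranges of its front plates.

Each of these components is longer than $\theta$, so $|\Gamma|$ is bounded by a constant. Let $\Sigma$ be the set of numbers $u\pm L$, where $u\in\Gamma$ and $L$ is a sum of at most $1/\theta$ shortened lengths. Its size is also bounded by a constant.

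From every outer fragment that is short in $x$, delete the part within distance $2\xi$ of $\Sigma$. If the fragment is flat, also delete the part within distance $\xi$ of the $x$-start or $x$-end of a plate on its level. The deleted volume is at most $4\xi|\Sigma|+4\xi/\theta^2\le\beta$.

**Sampling:** Divide each horizontal axis into $N$ equal intervals, and cut the short sides of all fragments at their endpoints. Pick a point in each of the $2N$ intervals, uniformly and independently. A fragment *survives* if each of its short horizontal ranges contains a picked point. Plates and large items always survive.

Give a survivor the mass it would have if its short horizontal sides were $1/N$. For each type, the expected total of these masses is the present mass of the type. The survivors that contain one given point contribute at most $\Lambda/N$. By the Efron–Stein inequality [4], the variance is at most $\Lambda^2/N$. By Chebyshev's inequality, for large $N$ there is a choice of points for which the deviations of all types add up to at most $\beta\Lambda$. Fix such a choice.

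Replace each survivor by a *box* whose short horizontal sides are $(1-\beta)/N$ and whose other sides and $z$-range are unchanged. We must now find horizontal positions for the boxes.

Two survivors that overlap in $z$ are separated in $x$ or in $y$. So are a survivor and an obstacle that overlap in $z$. Choose one such separation for each pair within a layer, and require it of the boxes too. The two directions then give independent acyclic systems of difference constraints. We discuss the system for $x$.

A *chain* is a sequence of boxes, each required to precede the next. Suppose that the fragments of a chain lie in an interval of length $\ell$, and that its long members have total length $L$. There are at most $1/\theta$ long members. The short members contain distinct picked points in the spaces that these leave. Hence

$$\text{the number of short members is at most } N(\ell-L)+4/\theta.\tag{3}$$

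**The inner boxes:** Round all their horizontal sides up to multiples of $1/N$. Inner fragments lie in $[\delta,1]$, so by (3) every chain has total length at most $1-\delta+5/(\theta N)\le1-\delta/2$. Pushing the boxes towards the origin therefore places them in the core, with coordinates on a grid of step $1/N$.

There are constantly many tall boxes. The levels of a zone show constantly many arrangements of flat boxes, labelled by type or as plates. Permute the levels within each zone so that equal arrangements are consecutive, and merge corresponding boxes. This leaves constantly many boxes.

**The outer boxes:** In direction $x$, keep fixed the walls, the obstacles, the large items, and the flat boxes that are long in $x$. Require also that the other flat boxes start no earlier than $\delta$, as their fragments do.

The system is solvable if every chain of movable boxes between two fixed coordinates $s$ and $e$ has total length at most $e-s$. This is clear for a chain with no short member. Otherwise let $L$ be the total length of its long members. All of these are tall and have shortened lengths. We claim that

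$$e-s-L\ge\xi.\tag{4}$$

Suppose not. Then each short member's fragment lies within $\xi$ of $s+L'$ and within $\xi$ of $e-L''$, where $L'$ and $L''$ are the total lengths of the long members before and after it. If $s$ or $e$ belongs to $\Gamma$, this fragment would have been deleted. So $s$ and $e$ are both coordinates of flat boxes that are long in $x$.

In particular $e\ge s>2\delta-\lambda$. The flat box that starts at $e$ is outer, so it is a front plate. If all members of the chain are flat, they are short, lie on the level of this plate, and lie within $\xi$ of $e$. Again they would have been deleted.

Otherwise let $a$ be the last tall member. The later members are flat and short. They lie on the level of the plate, in a zone spanned by $a$.

The original item of $a$ has $x$-start above $2\delta-\lambda-\mu>\delta$. Being outer, it has $y$-start at most $\delta$. Not being in the rim, it has $y$-end above $\lambda$. It thus overlaps every front plate in $y$, and so its $x$-range avoids all front plates of this zone.

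Consequently a point $e'\in\Gamma$ lies between the $x$-end of the fragment of $a$ and $e$, and $e-e'<\xi$. Every short member's fragment is then within $2\xi$ of $e'-L''\in\Sigma$. This contradiction proves (4).

By (3) and (4), for $N\ge4/(\theta\beta\xi)$ the length of the chain is at most

$$L+(1-\beta)(e-s-L)+\frac{4}{\theta N}\le e-s.$$

Push the movable boxes towards the origin, in both directions. All outer boxes are now disjoint and avoid the obstacles. There are constantly many tall boxes, and constantly many flat boxes on each level.

**Merging the outer levels:** Every outer flat box has both ends above $\lambda$ and at least one start at most $\lambda$. Restricted to the quadrant $x,y\ge\lambda$, its base therefore touches the left or the lower side.

**Observation 3.** *Two or more disjoint rectangles in a quadrant, each touching its left or lower side, can be separated into two nonempty sets by an axis-parallel line that cuts none of them.*

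*Proof.* This is clear if they all touch the same side. Otherwise let $a$ be the highest rectangle on the left side and $b$ the rightmost on the lower side. Suppose that the horizontal line through the bottom of $a$ cuts a rectangle $b'$. Then $b'$ touches only the lower side. Suppose also that the vertical line through the left edge of $b$ cuts a rectangle $a'$. Then $a'$ touches the left side. Now $a'$ starts no higher than $a$, and $b'$ starts no farther right than $b$, so $a'$ and $b'$ intersect. Hence one of the two lines cuts nothing, and it separates $a$ from $b$. ∎

Such a line also separates the unrestricted bases. Applying the observation recursively gives each level a binary tree of cuts whose leaves are its flat boxes.

Put two levels of a zone in the same *class* if:

- their trees agree, including the directions of the cuts;
- corresponding leaves are both plates or have the same type;
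- corresponding leaves lie on the same side of each tall box and obstacle of the zone.

There are constantly many classes. Permute the levels so that each class is contiguous.

Consider a class of height $H$ whose tree has $k$ leaves. We claim that, after discarding at most a fraction $(k-1)/M$ of the height of each leaf, its boxes can be moved vertically into constantly many disjoint prisms within the same height $H$. Each prism holds boxes of one leaf, one above another, and its base is the bounding rectangle of their bases.

For $k=1$ one prism suffices. For $k>1$, sort the levels by the coordinate of the root cut, and divide them into $M$ groups of height $H/M$, cutting levels if necessary. For $j<M$, put the boxes on the low side of the cut in group $j$ at the same heights as the boxes on the high side of the cut in group $j+1$. One line separates all the former from all the latter. Apply the claim to each side separately. This step discards a fraction $1/M$ of each leaf, and the claim follows by induction.

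The prisms avoid the tall boxes and the obstacles, by the definition of the classes. Choose $M$ so that $k/M\le\beta$ for every class.

**The containers:** The boxes of large items become slots. Every other tall box, merged inner box and prism becomes a $\beta$-container. Its flexible directions are the short directions of its contents, together with $z$ if these are flat. In a prism, reduce any flexible horizontal side to $(1-\beta)/N$.

Round the vertical coordinates of the containers for flat items inwards to multiples of $\nu$, and drop those that vanish. There are constantly many containers, so for small $\nu$ this loses mass at most $\beta\Lambda$.

Take $\mu\le\beta(1-\beta)/N$ and $\alpha'\le\beta\nu$. A container then admits the plates that were placed in it, or all original items of the type that it serves. For grouped items, that type is the preceding group. The factors $1-\beta$ in the short sides and $1-5\beta$ in the capacities lose mass $O(\beta\Lambda)$. So the bulk is fractionally assigned, except for mass at most $\tau$.

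Finally, every horizontal coordinate is an integer combination of multiples of $1/U$, coordinates of obstacles, and constants whose denominators are powers of two. It is therefore a multiple of $1/(UV)$. This proves Lemma 3. ∎
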